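\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Covariation functions of stable random fields:\\ a Bochner criterion, and undecidability in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the covariation functions of stationary, stochastically continuous $\alpha$-stable random fields on $\Z^d$ and $\R^d$, $1<\alpha<2$, by an inequality that becomes Bochner's theorem at $\alpha=2$. We then show that for $d\ge2$, in contrast to the Gaussian case, no algorithm decides whether a function on $\Z^d$ that is periodic outside a finite set is a covariation function. The values of these functions are rational polynomials in two constants depending on $\alpha$, and they are algebraic if $\alpha$ is rational. The proof embeds the two-point functions of stationary random sets into the boundary of the class. We also show that a covariation function need not have a spectral measure, and that the covariation orthogonal predictor can fail to exist for a moving average with a non-negative positive definite kernel.
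\end{abstract}

\end{frontmatter}

\section{Introduction}

Stable random fields serve as models for spatial data whose tails are too heavy for a Gaussian description. They have no covariance function if the stability index $\alpha$ is less than $2$. For $\alpha>1$, its role is commonly given to the covariation function. For a stationary field $X(t)=\int_E f_t(x)M(dx)$ with control measure $m$, this function is
\begin{equation}
\kappa(s-t)=\int_E f_s(x)\,|f_t(x)|^{\alpha-1}\operatorname{sign}(f_t(x))\,m(dx). \label{eq:cov}
\end{equation}
In the Gaussian case, Bochner's theorem tells the modeller exactly which functions may be used. Karcher, Shmileva and Spodarev \cite{KSS} based two extrapolation methods on $\kappa$ and posed its characterization as an open problem.

We answer this question for $1<\alpha<2$ in two parts. First, a continuous function $\kappa$ is a covariation function if and only if $|\sum_h a(h)\kappa(h)|$ is at most $\kappa(0)$ times the norm of convolution with $a$ on $L^\alpha$, for every finitely supported $a$. The second part is the main result: if $d\ge2$, neither this nor any other characterization yields an algorithmic test. Membership is undecidable already for functions on $\Z^d$ that are periodic outside a finite set and take their values in a fixed, finitely generated $\Q$-algebra. For $\alpha=2$ and algebraic values, the same question is decidable. The difference comes from the asymmetry of the covariation. When $\kappa(-h)-\kappa(h)$ is as large as possible, the ratio $f_{t+h}/f_t$ can take only two values, and these values can carry arbitrary binary information.

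Several kinds of covariation functions are known from the literature. Sub-Gaussian fields give all continuous even positive semi-definite functions \cite[Example~2.7.4]{ST94}, and spectral representations for harmonizable processes are studied in \cite{Azz08}. A sufficient condition for the covariation function of a moving average to be positive definite is stated in \cite{KSS} and in the survey \cite{SSR}; we give a counterexample to it. Our criterion is assembled from classical tools: dissipative operators \cite{LP61}, transference \cite{CW77} and the duality between multipliers and convolution products \cite{FT65}. The undecidability result passes through the realizability problem for two-point functions of random sets, which goes back to McMillan \cite{McM55}, see \cite{LM15}. Tilings are known to make extension and energy problems for stationary measures on $\Z^2$ undecidable \cite{Piv01,WN18}. Here we have to prescribe the two-point function of a single binary field at \emph{every} lag without knowing the tiling. For this we use a randomization from the theory of zero-knowledge proofs \cite{Kil88,DFKNS}. A related idea is applied to a quantum marginal problem in \cite{BG22}.

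Section~\ref{sec:prelim} contains the definitions and two lemmas. Section~\ref{sec:char} presents the criterion, the connection with random sets and the undecidability theorem. A consequence for extrapolation is given in Section~\ref{sec:col}, and Section~\ref{sec:disc} lists what remains open. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Our reference for stable laws and stable integrals is \cite{ST94}. Unless stated otherwise, $1<\alpha<2$. We put
$$\alpha'=\frac{\alpha}{\alpha-1},\qquad x^{<p>}=|x|^p\operatorname{sign}(x),\qquad x^*=x^{<\alpha-1>}.$$
The index set $G$ is $\Z^d$ with counting measure or $\R^d$ with Lebesgue measure, and $e_1,\ldots,e_d$ are the unit vectors. All functions are real-valued.

\begin{dfn}[Covariation matrix]
An $n\times n$ matrix is a \textit{covariation matrix} if its entries are $\int x_ix_j^*\,\Gamma(dx)$ for some finite measure $\Gamma$ on the unit sphere of $\R^n$.
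\end{dfn}

These are the matrices $([X_i,X_j]_\alpha)$ of $\alpha$-stable random vectors, cf.~\cite[Lemma~2.7.5]{ST94}. They form a convex cone, which is closed because the trace bounds the mass of $\Gamma$.

\begin{dfn}[Covariation function]
Let $1<\alpha\le2$. We denote by $\K_\alpha(G)$ the set of continuous functions $\kappa:G\to\R$ such that (\ref{eq:cov}) holds for all $s,t\in G$, with some $\sigma$-finite measure space $(E,m)$ and some kernels $f_t\in L^\alpha(E,m)$.
\end{dfn}

The field is not required to be stationary or symmetric here. The set $\K_\alpha(G)$ is a convex cone, and $\K_2(G)$ consists of the continuous even positive semi-definite functions. The moving average $\int_G g(t-y)M(dy)$ with $g\in L^\alpha(G)$ has the covariation function
$$\kappa_g(h)=\int_G g(t+h)\,g(t)^*\,dt .$$
The next lemma carries examples from $\Z^d$ to $\R^d$.

\begin{lem}[Interpolation]\label{lem:interp}
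For $\kappa:\Z^d\to\R$, let $\tilde\kappa(h)=\sum_{z\in\Z^d}\kappa(z)\prod_{i=1}^d(1-|h_i-z_i|)_+$, $h\in\R^d$. Then $\tilde\kappa\in\K_\alpha(\R^d)$ if and only if $\kappa\in\K_\alpha(\Z^d)$.
\end{lem}

\begin{dfn}[Multiplier norm]
For a finitely supported function $a$ on $G$, let $T_ag(t)=\sum_ha(h)g(t+h)$. The norm of $T_a$ on $L^\alpha(G)$ is denoted by $\|a\|_{(\alpha)}$.
\end{dfn}

The asymmetry of the covariation is governed by the constant
$$\mu_\alpha=\max_{0<s<1}\frac{s^{\alpha-1}-s}{1+s^\alpha},$$
which is known from the theory of numerical ranges in real $L^p$-spaces, see \cite{MMP11}.

\begin{lem}[Extremal asymmetry]\label{lem:asym}
The maximum is attained at a single point $r=r_\alpha\in(0,1)$, and $\mu_\alpha$ is strictly decreasing in $\alpha$. For all $x,y\in\R$,
$$\psi(x,y):=\mu_\alpha\left(|x|^\alpha+|y|^\alpha\right)-xy^*+yx^*\ \ge\ 0,$$
with equality if and only if $y=rx$ or $y=-x/r$. If $\alpha$ is rational, then $r$ and $r^{\alpha-1}$ are algebraic.
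\end{lem}

Integrating $\psi(f_0,f_h)$ shows that every $\kappa\in\K_\alpha(G)$ satisfies
\begin{equation}
\kappa(-h)-\kappa(h)\le2\mu_\alpha\kappa(0),\qquad h\in G. \label{eq:asym}
\end{equation}

\begin{dfn}[Two-point function]
A function $C:\Z^d\to\R$ is a \textit{two-point function} if there is a stationary random set $\Xi\subset\Z^d$ with $C(z)=\Prob(0\in\Xi,\,z\in\Xi)$ for all $z\in\Z^d$.
\end{dfn}

\section{Characterization of covariation functions}\label{sec:char}

\subsection{A criterion of Bochner type}

\begin{thm}\label{th:bochner}
Let $1<\alpha\le2$ and let $\kappa:G\to\R$ be continuous. Each of the following conditions is equivalent to $\kappa\in\K_\alpha(G)$.
\begin{itemize}
\item[(a)] For all $n\in\N$ and $t_1,\ldots,t_n\in G$, the matrix $(\kappa(t_i-t_j))$ is a covariation matrix.
\item[(b)] $\kappa$ is the covariation function of a stationary, stochastically continuous, symmetric $\alpha$-stable field.
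\item[(c)] $\kappa$ is a locally uniform limit of covariation functions of moving averages.
\item[(d)] For every finitely supported $a:G\to\R$,
\begin{equation}
\Big|\sum_ha(h)\kappa(h)\Big|\le\kappa(0)\,\|a\|_{(\alpha)}. \label{eq:bochner}
\end{equation}
\end{itemize}
\end{thm}

Since $\|a\|_{(2)}$ is the supremum norm of the Fourier transform of $a$, condition (d) for $\alpha=2$ is a form of Bochner's theorem.

\subsubsection{Properties of the class of covariation functions}

The criterion turns estimates for convolution operators into statements about stable fields. The second assertion below extends Schoenberg's differentiability theorem for isotropic covariances \cite{Sch38}.

\begin{cor}\label{cor:prop}
The classes $\K_\alpha$ have the following properties:
\begin{itemize}
\item[1.] If $1<\alpha<\beta\le2$, then $\K_\beta(G)$ is a proper subset of $\K_\alpha(G)$.
\item[2.] If $d\ge2$ and $\kappa(h)=k(|h|)$ belongs to $\K_\alpha(\R^d)$, then $k$ is $n$ times continuously differentiable on $(0,\infty)$ for every integer $0\le n<(d-1)/\alpha'$.
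\end{itemize}
\end{cor}

By condition (c), a covariation function on $\Z^d$ is a limit of cross-correlations of sequences $u\in\ell^\alpha$ and $v\in\ell^{\alpha'}$ with $v=u^*$. The next theorem shows that the relation $v=u^*$ can be dropped at the price of a constant factor at the origin. It has no analogue for $\alpha=2$. The closest earlier result we know is the positivity of the numerical index of real $L^p$ for $p\neq2$ \cite{MMP11}.

\begin{thm}\label{th:ball}
There is a constant $c_\alpha<\infty$ such that for all $u\in\ell^\alpha(\Z^d)$ and $v\in\ell^{\alpha'}(\Z^d)$, every function $\kappa$ with
$$\kappa(h)=\sum_tu(t+h)v(t)\quad(h\ne0),\qquad\kappa(0)\ge c_\alpha\|u\|_\alpha\|v\|_{\alpha'}$$
belongs to $\K_\alpha(\Z^d)$. In particular, $\kappa\in\K_\alpha(\Z^d)$ whenever
\begin{equation}
\kappa(0)\ge c_\alpha\Big(\sum_{h\ne0}|\kappa(h)|^{\alpha'}\Big)^{1/\alpha'}. \label{eq:ball}
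\end{equation}
The exponent $\alpha'$ in (\ref{eq:ball}) cannot be increased, whatever the constant.
\end{thm}

\begin{remark}
Let $\kappa(2^ke_1)=k^{-1/2}$ for $k\in\N$, let $\kappa(0)$ be large, and let $\kappa$ vanish elsewhere. Then (\ref{eq:ball}) holds because $\alpha'>2$. This covariation function is not the Fourier transform of any finite complex measure. Otherwise the F.~and M.~Riesz theorem and Paley's inequality \cite[Chapter~8]{Rud62}, applied on the first axis, would give $\sum_k\kappa(2^ke_1)^2<\infty$.
\end{remark}

\subsection{Covariation functions and random sets}

We now describe a family of functions for which (\ref{eq:asym}) is an equality at $h=e_1$. Call a sequence $x=(x_j)_{j\in\Z}$ \textit{antiperiodic} if $x_{j+6}=-x_j$ for all $j$, and put
$$k_x(n)=\sum_{j=0}^5x_{j+n}x_j^*,\qquad n\in\Z.$$
With $r$ from Lemma~\ref{lem:asym}, let $A$ and $B$ be the antiperiodic sequences given by
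$$(A_0,\ldots,A_5)=(1,\,r,\,r^2,\,r^3,\,-r^2,\,r),\qquad(B_0,\ldots,B_5)=(1,\,r,\,r^2,\,-r,\,-r^2,\,r).$$
Set $\gamma=(A_3-B_3)(A_3^*-B_3^*)>0$, and write $\iota_N(z)=(Nz_1,z_2,\ldots,z_d)$. For an even function $C:\Z^d\to\R$, define
\begin{equation}
\kappa_C(h)=C(0)\,k_A(h_1)+(1-C(0))\,k_B(h_1)-
\begin{cases}(-1)^{z_1}\gamma\,\big(C(0)-C(z)\big),&h=\iota_6(z),\ z\in\Z^d,\\ 0,&h_1\notin6\Z.\end{cases}\label{eq:kappaC}
\end{equation}

\begin{thm}\label{th:sets}
Let $1<\alpha<2$, $d\ge1$, and let $C:\Z^d\to\R$ be even. Then $\kappa_C\in\K_\alpha(\Z^d)$ if and only if $C$ is a two-point function.
\end{thm}

Thus a description of $\K_\alpha(\Z^d)$ for a single $\alpha\in(1,2)$ contains a solution of the realizability problem for stationary random subsets of $\Z^d$.

\begin{remark}
There is a simple counterpart for matrices. Let $x_0=1$, and for $\xi\in\{0,1\}^n$ let $x_i=r$ if $\xi_i=1$ and $x_i=-1/r$ otherwise. The matrix $(\E x_ix_j^*)_{i,j=0}^n$ is an injective affine function $K(p)$ of $p=(\E\xi_i\xi_j)$, and this function is defined for all symmetric $p$. If $K(p)$ is a covariation matrix, then $\int\psi(x_0,x_i)\,\Gamma(dx)=0$ for all $i\ge1$. Hence $x_i/x_0\in\{r,-1/r\}$ almost everywhere, and $p$ is the moment matrix of a binary vector under the probability measure $|x_0|^\alpha\Gamma(dx)$. Recognizing such moment matrices is NP-complete \cite{Pit91}. Recognizing covariation matrices with algebraic entries is therefore NP-hard for every rational $\alpha\in(1,2)$.
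\end{remark}

\subsection{Undecidability}

A function on $\Z^d$ is called \textit{eventually periodic} if it is the sum of a finitely supported function and a function that is periodic in every coordinate. It is specified by a period and two finite tables of values.

\begin{thm}\label{th:twopoint}
Let $d\ge2$. No algorithm decides whether a given even, eventually periodic function $C:\Z^d\to\Q$ is a two-point function.
\end{thm}

Together with Theorem~\ref{th:sets}, this gives the main result.

\begin{thm}\label{th:main}
Let $1<\alpha<2$ and $d\ge2$. No algorithm decides whether an eventually periodic function $\kappa$ on $\Z^d$, whose values are given as rational polynomials in $r_\alpha$ and $r_\alpha^{\alpha-1}$, belongs to $\K_\alpha(\Z^d)$. The same holds for the question whether $\tilde\kappa\in\K_\alpha(\R^d)$. If $\alpha$ is rational, all values of $\kappa$ are algebraic numbers.
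\end{thm}

\begin{remark}
For $\alpha=2$ and algebraic values, the problem is decidable. An even, eventually periodic function is positive semi-definite if and only if the Fourier coefficients of its periodic part and the trigonometric polynomial of its finitely supported part are non-negative. Tarski's algorithm \cite{Tar51} checks this.
\end{remark}

\section{A consequence for extrapolation}\label{sec:col}

The weights of the covariation orthogonal linear (COL) predictor of $X(t_0)$ from $X(t_1),\ldots,X(t_n)$, studied in \cite{KSS}, solve
\begin{equation}
\sum_{i=1}^n\lambda_i\,\kappa(t_i-t_j)=\kappa(t_0-t_j),\qquad j=1,\ldots,n. \label{eq:col}
\end{equation}
Lemma~12 in the 2011 arXiv version of \cite{KSS} and \cite[Theorem~6]{SSR} state that a moving average with a non-negative, positive definite kernel $g$ that is positive on a set of positive measure has a positive definite covariation function. This would make (\ref{eq:col}) uniquely solvable. The proof in \cite{KSS} uses positive semi-definiteness of the translates of $g$, which does not hold in general. The statement fails for every $\alpha\in(1,2)$.

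\begin{example}
Let $d=1$, $\Delta(x)=(1-2|x|)_+$, and
$$g(x)=\Delta(x)+\varepsilon\Delta(x-1)+\varepsilon\Delta(x+1),\qquad0\le\varepsilon<1/2.$$
This kernel is continuous, non-negative and compactly supported. It is strictly positive definite because its Fourier transform is positive almost everywhere. The three bumps do not overlap, so
$$\sum_{k\in\Z}\kappa_g(k)e^{ik\theta}=\|\Delta\|_\alpha^\alpha\,(1+2\varepsilon\cos\theta)(1+2\varepsilon^{\alpha-1}\cos\theta).$$
For $2^{-1/(\alpha-1)}<\varepsilon<1/2$, the right hand side is negative at $\theta=\pi$. Hence the symmetric matrix $(\kappa_g(i-j))_{i,j=1}^n$ has a negative eigenvalue for some $n$. At $\varepsilon=0$ this matrix is positive definite, so for some intermediate $\varepsilon$ it has a null vector $v\ne0$. The convolution of two non-zero finitely supported sequences is non-zero. Thus $\sum_jv_j\kappa_g(t_0-j)\ne0$ for some integer $t_0$, necessarily outside $\{1,\ldots,n\}$. For this $t_0$ and $t_j=j$, the system (\ref{eq:col}) has no solution, and the COL predictor does not exist.
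\end{example}

\section{Discussion and open problems}\label{sec:disc}

For modelling purposes, Corollary~\ref{cor:prop} shows that a valid covariation function stays valid when $\alpha$ is lowered, and Theorem~\ref{th:ball} gives an explicit sufficient condition on the lattice. Such models need not be positive definite, so the solvability of (\ref{eq:col}) has to be checked separately.

Theorem~\ref{th:main} concerns exact membership, and the functions used in its proof satisfy (\ref{eq:asym}) with equality at $h=e_1$. It does not exclude approximate tests or explicit answers for particular parametric families. We do not know whether membership is decidable for $d=1$, or for finitely supported functions. An explicit description of the isotropic covariation functions is also open.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
The restriction of $\tilde\kappa$ to $\Z^d$ is $\kappa$, which gives one implication. Conversely, let $f_z$, $z\in\Z^d$, be kernels for $\kappa$, and consider the kernels $(x,u)\mapsto f_{\lfloor t+u\rfloor}(x)$ on $E\times[0,1)^d$. The set of $u$ with $\lfloor s+u\rfloor-\lfloor t+u\rfloor=z$ has measure $\prod_i(1-|s_i-t_i-z_i|)_+$. So the covariation function of these kernels is $\tilde\kappa$.
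\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
Let $\varphi(s)=(s^*-s)/(1+|s|^\alpha)$. Then $\varphi\le0$ on $[-1,0]\cup[1,\infty)$, $\varphi(-1/s)=\varphi(s)$, and
$$\varphi(e^{-u})=\frac{\sinh((1-\alpha/2)u)}{\cosh(\alpha u/2)},\qquad u>0.$$
The logarithmic derivative of the right hand side is $(1-\frac\alpha2)\coth((1-\frac\alpha2)u)-\frac\alpha2\tanh(\frac{\alpha u}2)$, which decreases strictly from $+\infty$ to $1-\alpha<0$. Hence $\varphi$ attains its maximum on $\R$ exactly at one point $r\in(0,1)$ and at $-1/r$. The right hand side is strictly decreasing in $\alpha$, and therefore so is $\mu_\alpha$. The assertions on $\psi$ follow from $\psi(0,y)=\mu_\alpha|y|^\alpha$ and
$$\psi(x,y)=(|x|^\alpha+|y|^\alpha)(\mu_\alpha-\varphi(y/x)),\qquad x\ne0.$$
Finally, $\varphi'(r)=0$ reads $(\alpha-1)(r+r^{-1})=r^{\alpha-1}+r^{1-\alpha}$. If $\alpha$ is rational with denominator $q$, this is a non-trivial algebraic equation for $r^{1/q}$.
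\end{proof}

\subsection{Proofs for the criterion}

\begin{proof}[Proof of Theorem~\ref{th:bochner}]
Clearly $\kappa\in\K_\alpha(G)$ implies (a). Condition (b) implies $\kappa\in\K_\alpha(G)$, because stochastically continuous stable fields have an integral representation \cite[Chapter~13]{ST94}. It remains to prove that (a)--(d) are equivalent. Each of them gives $|\kappa|\le\kappa(0)$, so we may assume $\kappa(0)=1$.

(a)$\Rightarrow$(b). Consider the functions $\Lambda$ that assign to every finitely supported $a:G\to\R$ a number $\Lambda(a)\in[0,(\sum_t|a(t)|)^\alpha]$. They form a compact set under pointwise convergence. For finite $S\subset G$, let $\mathcal L_S$ consist of those $\Lambda$ for which there is a finite measure $\Gamma$ on the unit sphere of $\R^S$ with
$$\Lambda(a)=\int|\langle a,x\rangle|^\alpha\,\Gamma(dx)\quad(a\in\R^S),\qquad\int x_sx_t^*\,\Gamma(dx)=\kappa(s-t)\quad(s,t\in S).$$
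The set $\mathcal L_S$ is convex, and it is non-empty by (a) and Minkowski's inequality. It is closed since the admissible measures $\Gamma$ form a weakly compact set. Projecting and normalizing shows $\mathcal L_{S'}\subset\mathcal L_S$ for $S\subset S'$. Hence $\bigcap_S\mathcal L_S$ is a non-empty compact convex set on which $G$ acts by translations. By the Markov--Kakutani theorem, it contains an invariant $\Lambda$.

The function $e^{-\Lambda}$ defines consistent finite-dimensional distributions of a stationary symmetric $\alpha$-stable field $X$ with covariation function $\kappa$. By H\"older's inequality, the scale parameter of $X(s)+X(t)$ is at least $1+\kappa(s-t)$, while $X(s)$ and $X(t)$ have scale $1$. By the uniform convexity of $L^\alpha$, the scale of $X(s)-X(t)$ tends to zero as $s\to t$.

(b)$\Rightarrow$(c). Let $\mathcal M$ be the closure of $\{\kappa_g:g\in L^\alpha(G)\}$ under locally uniform convergence. Compactly supported kernels give the same closure. For two such kernels $g,g'$, the covariation function of $g+g'(\cdot-y)$ equals $\kappa_g+\kappa_{g'}$ on a given compact set once $|y|$ is large. Thus $\mathcal M$ is a closed convex cone.

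The kernels $f_t$ of the field depend continuously on $t$ in $L^\alpha$, so they can be chosen jointly measurable. For a cube $D\subset G$ and $x\in E$, let $g_x(t)=|D|^{-1/\alpha}f_t(x)\mathbf 1_D(t)$. Then $\int_E\|g_x\|_\alpha^\alpha\,m(dx)=1$ and
$$\int_E\kappa_{g_x}(h)\,m(dx)=\kappa(h)\,\frac{|D\cap(D-h)|}{|D|}.$$
By Fubini's theorem, a compactly supported signed measure that is non-negative on $\mathcal M$ is non-negative on the left hand side. This function therefore lies in $\mathcal M$ by the Hahn--Banach theorem. Letting $D$ grow gives $\kappa\in\mathcal M$.

(c)$\Rightarrow$(d). H\"older's inequality gives
$$\Big|\sum_ha(h)\kappa_g(h)\Big|=\Big|\int_G(T_ag)\,g^*\,dt\Big|\le\|a\|_{(\alpha)}\kappa_g(0),$$
and we pass to the limit.

(d)$\Rightarrow$(a). The covariation matrices form a closed convex cone. So it suffices to show $\sum_{i,j}\theta_{ij}\kappa(t_i-t_j)\ge0$ whenever $\sum_{i,j}\theta_{ij}x_ix_j^*\ge0$ for all $x\in\R^n$. Let $a=\sum_{i,j}\theta_{ij}\delta_{t_i-t_j}$ and $T=T_a$. For every $g\in L^\alpha(G)$,
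$$\int_G(Tg)\,g^*\,dt=\int_G\sum_{i,j}\theta_{ij}\,g(t+t_i)\,g(t+t_j)^*\,dt\ge0.$$
By H\"older's inequality, $\|(I+\varepsilon T)g\|_\alpha\ge\|g\|_\alpha$ for $\varepsilon>0$. Applying this to $(I-\varepsilon T)g$ yields $\|I-\varepsilon T\|\le1+\varepsilon^2\|T\|^2$. Now (\ref{eq:bochner}) for $\delta_0-\varepsilon a$ gives $1-\varepsilon\sum_ha(h)\kappa(h)\le1+\varepsilon^2\|T\|^2$. Letting $\varepsilon\to0$, we obtain $\sum_ha(h)\kappa(h)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prop}]
A real operator on $L^p$ has the same norm as its complexification, so the Riesz--Thorin theorem applies with constant one.

1. Duality and reflection give $\|a\|_{(\alpha')}=\|a\|_{(\alpha)}$. Interpolation yields $\|a\|_{(\beta)}\le\|a\|_{(\alpha)}$, and the inclusion follows from (\ref{eq:bochner}). The kernels $f_t(j)=B_{t_1+j}$ on $\{0,\ldots,5\}$ have the covariation function $k_B(h_1)$. All ratios $B_{j+1}/B_j$ equal $r$ or $-1/r$, so this function satisfies (\ref{eq:asym}) with equality at $h=e_1$. Since $\mu_\beta<\mu_\alpha$, with $\mu_2=0$, it does not belong to $\K_\beta(\Z^d)$. Lemma~\ref{lem:interp} gives an example on $\R^d$.

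2. The function $\kappa$ is bounded. By (c) and dominated convergence, the analogue of (\ref{eq:bochner}) holds for $a\in L^1(\R^d)$. Interpolating between $L^1$ and $L^2$, we get
\begin{equation}
\Big|\int a(h)\kappa(h)\,dh\Big|\le\kappa(0)\,\|a\|_1^{1-2/\alpha'}\,\|\hat a\|_\infty^{2/\alpha'}. \label{eq:RT}
\end{equation}
Let $\phi$ be a radial Schwartz function with $\hat\phi(\omega)=1$ for $|\omega|\le1$ and $\hat\phi(\omega)=0$ for $|\omega|\ge2$. Put $\phi_j=2^{jd}\phi(2^j\,\cdot)$, $\chi_0=\phi$ and $\chi_j=\phi_j-\phi_{j-1}$. If $\sigma_\rho$ is the uniform distribution on the sphere of radius $\rho$, then
$$k(\rho)=\sum_{j\ge0}\int\kappa(h)\,(\sigma_\rho*\chi_j)(h)\,dh.$$
Let $a=\partial_\rho^l(\sigma_\rho*\chi_j)$. The Fourier transform of $\sigma_1$ and all its derivatives are $O(|\omega|^{-(d-1)/2})$. Hence, locally uniformly in $\rho>0$,
$$\|a\|_1=O(2^{jl}),\qquad\|\hat a\|_\infty=O(2^{j(l-(d-1)/2)}).$$
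By (\ref{eq:RT}), the $l$-th derivative of the $j$-th term is $O(2^{j(l-(d-1)/\alpha')})$, which is summable for $l\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Let $Y$ take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $\E Y=0$, but $\E Y^{<p>}\ne0$ for $p\ne1$. Since $\alpha\ne2$, suitable multiples $\zeta$ of $Y^{<\alpha'-1>}$ and $\eta$ of $Y$ satisfy
$$\E\zeta=2,\quad\E\zeta^*=0,\qquad\E\eta=0,\quad\E\eta^*=2.$$
Put $c_\alpha=(\E|\zeta|^\alpha+\E|\eta|^\alpha)/2$. By homogeneity, assume $\|u\|_\alpha=\|v\|_{\alpha'}=1$. Independently for each $t\in\Z^d$, let $g(t)$ be a copy of $u(t)\zeta$ or of $v(t)^{<\alpha'-1>}\eta$, with probability $1/2$ each. Then $\E g(t)=u(t)$, $\E g(t)^*=v(t)$ and $\E\|g\|_\alpha^\alpha=c_\alpha$.

The kernels $(y,\omega)\mapsto g(t-y,\omega)$ on $\Z^d\times\Omega$ have the covariation function $\E\kappa_g$. It equals $c_\alpha$ at the origin and, by independence, $\sum_tu(t+h)v(t)$ at $h\ne0$. The value at the origin can be increased because $\delta_0\in\K_\alpha(\Z^d)$. The choice $u=\delta_0$ gives (\ref{eq:ball}).

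For the last assertion, let $n$ be a power of $2$. There are signs $a(e_1),\ldots,a(ne_1)$ with $|\sum_ja(je_1)e^{ij\theta}|\le\sqrt{2n}$ for all $\theta$, see \cite{Rud59}. Extend $a$ by zero. Interpolation gives $\|a\|_{(\alpha)}\le\sqrt2\,n^{1/\alpha}$. If (\ref{eq:ball}) were sufficient with an exponent $q$ and a constant $c$, then $a+cn^{1/q}\delta_0$ would be a covariation function. Then (\ref{eq:bochner}) gives $n\le c\sqrt2\,n^{1/q+1/\alpha}$ for all such $n$, which forces $q\le\alpha'$.
\end{proof}

\subsection{Proof for the embedding of random sets}

\begin{proof}[Proof of Theorem~\ref{th:sets}]
We identify subsets of $\Z^d$ with elements $\xi\in\{0,1\}^{\Z^d}$. For $t\in\Z^d$, put
$$F_\xi(t)=\begin{cases}A_{t_1},&\xi(\lfloor t_1/6\rfloor,t_2,\ldots,t_d)=1,\\ B_{t_1},&\text{otherwise.}\end{cases}$$
Then $|F_\xi|\le1$ and $F_\xi(t+\iota_6(z))=(-1)^{z_1}F_{\xi(\cdot+z)}(t)$. Let $\nu$ be a finite shift invariant measure on $\{0,1\}^{\Z^d}$, and let $\nu_i=\nu(\xi(0)=i)$. The kernels $(j,\xi)\mapsto F_\xi(t+je_1)$ on $\{0,\ldots,5\}\times\{0,1\}^{\Z^d}$, with counting measure times $\nu$, have the covariation function
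$$\kappa^\nu(h)=\sum_{j=0}^5\int F_\xi(h+je_1)\,F_\xi(je_1)^*\,\nu(d\xi).$$
The sequences $A$ and $B$ differ only at indices congruent to $3$ modulo $6$. So an integrand can depend on two values of $\xi$ only if $j=3$ and $h=\iota_6(z)$. In that case it equals
$$(-1)^{z_1}\big(B_3+(A_3-B_3)\xi(z)\big)\big(B_3^*+(A_3^*-B_3^*)\xi(0)\big).$$
Comparing this with the same expression with $\xi(0)$ in place of $\xi(z)$, we find
\begin{equation}
\kappa^\nu(h)=\nu_1k_A(h_1)+\nu_0k_B(h_1)-
\begin{cases}(-1)^{z_1}\gamma\,\nu\big(\xi(0)=1,\,\xi(z)=0\big),&h=\iota_6(z),\\0,&h_1\notin6\Z.\end{cases}\label{eq:kappanu}
\end{equation}
If $C$ is the two-point function of a random set with law $\nu$, then $\kappa_C=\kappa^\nu\in\K_\alpha(\Z^d)$.

Conversely, let $f_t\in L^\alpha(E,m)$ be kernels with covariation function $\kappa_C$, and put $p=C(0)$. A \textit{hexagon} is a set of six sites whose first coordinates are distinct modulo $6$. At each point of $E$, a hexagon defines the unique antiperiodic sequence $x$ with $x_{t_1}=f_t$ for its six sites $t$. By (\ref{eq:kappaC}),
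$$\int x_ix_j^*\,dm=p\,k_A(i-j)+(1-p)\,k_B(i-j),\qquad i,j\in\Z.$$
Consequently, if $\Phi(x)$ is a linear combination of the numbers $k_x(n)$, then
\begin{equation}
\int\Phi(x)\,dm=6\big(p\,\Phi(A)+(1-p)\,\Phi(B)\big). \label{eq:Phi}
\end{equation}
Such a $\Phi$ is invariant under shifts of $x$ and satisfies $\Phi(cx)=|c|^\alpha\Phi(x)$. We use four of them, with sums over $j=0,\ldots,5$:
\begin{align*}
\Phi_0(x)&=\sum_j|x_j|^\alpha,&\Phi_1(x)&=\sum_j\psi(x_j,x_{j+1}),\\
\Phi_2(x)&=\sum_j(x_{j-1}+x_{j+1})(x_{j-1}^*+x_{j+1}^*),&\Phi_3(x)&=\sum_j\psi(x_j,-x_{j+3}).
\end{align*}
There are countably many hexagons, so the statements below hold for all of them outside a single $m$-null set.

\textit{Step 1: four possible shapes.} We have $\Phi_1\ge0$ and $\Phi_1(A)=\Phi_1(B)=0$. By (\ref{eq:Phi}) and Lemma~\ref{lem:asym}, $x_{j}\in\{rx_{j-1},-x_{j-1}/r\}$ for all $j$. In particular, if one $f_t$ vanishes at a point of $E$, then all do, and we discard such points.

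Record the ratios $x_j/x_{j-1}$, $j=1,\ldots,6$, as a word, writing $U$ for $r$ and $D$ for $-1/r$. Since $x_6=-x_0$, each letter occurs three times. There are four such words up to rotation. Up to a shift and a non-zero factor, $x$ is therefore one of
$$\begin{array}{llllll}
A:&UUUDDD,&(1,r,r^2,r^3,-r^2,r);\qquad&P:&UUDDUD,&(1,r,r^2,-r,1,r);\\
B:&UUDUDD,&(1,r,r^2,-r,-r^2,r);\qquad&Z:&UDUDUD,&(1,r,-1,-r,1,r).
\end{array}$$

\textit{Step 2: the shapes $P$ and $Z$ do not occur.} If three consecutive letters are not all equal, then $-x_{j+3}/x_j\in\{r,-1/r\}$. Otherwise this ratio is $-r^3$ or $r^{-3}$. Hence
$$\Phi_3(A)>0,\qquad\Phi_3(B)=\Phi_3(P)=\Phi_3(Z)=0.$$
The $j$-th term of $\Phi_2$ vanishes if the two letters next to $x_j$ differ. If they agree, it equals $b|x_j|^\alpha$ with $b=(r+r^{-1})(r^{\alpha-1}+r^{1-\alpha})$. Hence
$$\Phi_2(B)=\Phi_2(P)=2br^\alpha,\qquad\Phi_2(Z)=0.$$
Also $\Phi_0(P)-\Phi_0(B)=1-r^{2\alpha}>0$. Put $\Psi=\Phi_0-\lambda_2\Phi_2-\lambda_3\Phi_3$, where $\lambda_2=\Phi_0(B)/\Phi_2(B)$ and $\lambda_3$ is chosen so that $\Psi(A)=0$. Then $\Psi(B)=0$, $\Psi(P)>0$ and $\Psi(Z)>0$. By (\ref{eq:Phi}), the integral of $\Psi(x)\ge0$ vanishes. So only $A$ and $B$ occur.

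\textit{Step 3: all hexagons have the same shift and factor.} Replace one site of a hexagon by another site in the same residue class. The two neighbouring entries of $x$ do not change. So either $x$ is unchanged, or two different, cyclically adjacent letters are interchanged. Interchanging letters $3$ and $4$ turns $A$ into $B$ and back, with the same shift and factor. The only other interchange in $A$ is at letters $(6,1)$, and it gives the shape $P$. The other interchanges in $B$ are at $(2,3)$, $(4,5)$ and $(6,1)$, and they give $P$, $P$ and $Z$. These are excluded by Step~2.

Any two hexagons are joined by at most six replacements. It follows that, $m$-almost everywhere,
$$f_t=c\,F_\xi(t-je_1)\qquad\text{for all }t\in\Z^d$$
with some $c\ne0$, $j\in\{0,\ldots,5\}$ and $\xi\in\{0,1\}^{\Z^d}$. Here $j$ is the index of the largest of $|f_0|,|f_{e_1}|,\ldots,|f_{5e_1}|$, and $c=f_{je_1}$. Thus $c$, $j$ and $\xi$ are measurable, and $\int|c|^\alpha\,dm<\infty$.

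\textit{Step 4: the random set.} Let $\pi$ be the image of the finite measure $|c|^\alpha m$ under $\xi$. Let $\nu$ be a weak limit point, as $n\to\infty$, of $(6n^d)^{-1}$ times the sum of the images of $\pi$ under $\xi\mapsto\xi(\cdot+z)$, $z\in\{0,\ldots,n-1\}^d$. This measure is shift invariant. Average the identity $\kappa_C(h)=\int f_{t+h}f_t^*\,dm$ over the sites $t$ in $[0,6n)\times[0,n)^{d-1}$. Omitting the shift by $je_1$ changes the average by $O(1/n)$, so in the limit $\kappa_C=\kappa^\nu$.

Comparing (\ref{eq:kappaC}) with (\ref{eq:kappanu}) at $h=le_1$ gives
$$(\nu_1-p)\,k_A(l)+(\nu_0-1+p)\,k_B(l)=0,\qquad|l|\le3.$$
The combination $\Phi_3$ of these equations yields $\nu_1=p$, and then $\Phi_0$ yields $\nu_0=1-p$. So $\nu$ is a probability measure. Comparing at $h=\iota_6(z)$ now gives $\nu(\xi(0)=\xi(z)=1)=C(z)$.
\end{proof}

\subsection{Proofs for undecidability}

\begin{proof}[Proof of Theorem~\ref{th:twopoint}]
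Let $n\in\N$, $H=(\Z/n\Z)^4$ and $Q\subset H$. Call the points $z\in\Z^d$ \textit{cells}, and call the pairs $\{z,z\pm e_1\}$, $\{z,z\pm e_2\}$, in a fixed order, the four \textit{edges} of $z$. A colouring of the edges by $\Z/n\Z$ is \textit{valid} at $z$ if the colours of these four edges form an element of $Q$. We call $Q$ \textit{solvable} if some colouring is valid at all cells. This means that the Wang tiles $Q$ tile the plane, and by Berger's theorem \cite{Ber66} no algorithm decides it.

We compute from $Q$ an even, eventually periodic, rational function $C$ that is a two-point function if and only if $Q$ is solvable. We may assume that for $i=1,2$ some colouring is valid at both $0$ and $e_i$. This can be checked, and otherwise $Q$ is not solvable.

\textit{Step 1: a random encoding.} This step adapts the randomization of \cite{Kil88,DFKNS}. Fix $q\in Q$, and let $\tau_x$ denote translation by $x$, viewed as a permutation of $H$. To \textit{split} an element of a finite group means to write it, uniformly at random, as a product of three elements of that group. Any two of the three factors are independent and uniformly distributed. All random choices below are made independently.

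Suppose that a colouring is valid at some set of cells, and split the colour of every edge in $\Z/n\Z$. At each of these cells, the quadruple $x\in Q$ of colours is thereby written as $x^{(1)}+x^{(2)}+x^{(3)}$. Let $\sigma$ be the transposition of $x$ and $q$, or the identity if $x=q$. Put $\rho=\tau_x^{-1}\sigma^{-1}\tau_q$. Then $\sigma(Q)=Q$ and $\rho(0)=0$. Split $\sigma=g_1g_2g_3$ in the group of permutations preserving $Q$, and split $\rho=g_7g_8g_9$ in the group of permutations fixing $0$. With $g_{3+i}=\tau_{x^{(i)}}$ for $i=1,2,3$, we have
\begin{equation}
g_1g_2\cdots g_9=\tau_q. \label{eq:product}
\end{equation}
Put $g_{0,i}=g_i$. For $l=1,2$, choose uniform permutations $u_{l,1},\ldots,u_{l,8}$ of $H$, let $u_{l,0}=u_{l,9}=\mathrm{id}$, and define
\begin{equation}
g_{l,i}=u_{l,i-1}^{-1}\,g_{l-1,i}\,u_{l,i},\qquad i=1,\ldots,9. \label{eq:rows}
\end{equation}
Given row $l-1$, the row $(g_{l,1},\ldots,g_{l,9})$ is uniformly distributed on the $9$-tuples with product $\tau_q$. The $19$ \textit{records} of the cell are
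$$V_{l,i}=(u_{l,i-1},\,g_{l-1,i},\,u_{l,i})\quad(l=1,2,\ i=1,\ldots,9),\qquad W=(g_{2,1},\ldots,g_{2,9}).$$

\textit{Step 2: the joint law of any two records does not depend on the colouring.} A pair $g_i(z),g_j(z')$ involves at most two factors of each splitting, so its law does not depend on the colouring. The record $V_{l,i}(z)$ is a fixed function of $g_i(z)$ and of the permutations $u$ of the cell $z$, which are independent of all splittings. This settles the case of two records of type $V$.

The record $W(z)$ is uniformly distributed on the $9$-tuples with product $\tau_q$. It is independent of $V_{1,i}(z)$ and of all records of other cells. Finally, $(W(z),V_{2,i}(z))$ is a fixed function of row $1$ and of $u_{2,1},\ldots,u_{2,8}$. These are independent, and their laws do not depend on the colouring.

Records of cells without a common edge are independent. For one cell or two adjacent cells, the joint laws can be computed from any colouring that is valid there. Thus all pair laws are well defined, rational, translation invariant and computable from $Q$, whether or not $Q$ is solvable.

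\textit{Step 3: pairwise possible records give a solution.} Assign values to all records of all cells, and suppose that any two of these values have positive probability under the pair laws. We show that $Q$ is solvable. Each of the following relations involves at most two records and holds almost surely, so it holds for the assigned values:
\begin{itemize}
\item $u_{l,0}=u_{l,9}=\mathrm{id}$, and $V_{l,i}$ and $V_{l,i+1}$ contain the same $u_{l,i}$;
\item the equations (\ref{eq:rows}) hold, and the entries of $W$ have product $\tau_q$;
\item $g_1,g_2,g_3$ preserve $Q$, $g_4,g_5,g_6$ are translations, and $g_7,g_8,g_9$ fix $0$;
\item for $i=4,5,6$, the translation vectors of $g_i$ in adjacent cells agree on the common edge.
\end{itemize}
The first two relations give (\ref{eq:product}) in every cell. Let $x$ be the sum of the three translation vectors of a cell. Evaluating (\ref{eq:product}) at $0$ gives $g_1g_2g_3(x)=q$, so $x\in Q$. By the last relation, these quadruples come from one colouring of the edges, which is valid everywhere.

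\textit{Step 4: the function $C$.} List each record twice, under two different names, so that there are $38$ names. A \textit{symbol} is a name together with a value of the corresponding record. Number the symbols $1,\ldots,L$. Let $p(c,c',z)$ be the probability, under the pair laws, that the symbol $c$ occurs at the cell $z$ and $c'$ occurs at the cell $0$. With $N=4^{L+1}$, define
$$C(h)=\frac1N\sum p(c,c',z),\qquad\text{summed over all }(c,c',z)\text{ with }h=\iota_N(z)+(4^c-4^{c'})e_1 .$$
This function is even and rational. It is eventually periodic, since $p(c,c',z)$ does not depend on $z$ outside $\{0,\pm e_1,\pm e_2\}$. The sets
$$D_z=\{\iota_N(z)+(4^c-4^{c'})e_1:1\le c,c'\le L\}$$
are pairwise disjoint, $-D_z=D_{-z}$, and
\begin{equation}
C(0)=\frac{38}N,\qquad\sum_{h\in D_z}C(h)=\frac{38^2}N\quad\text{for all }z\in\Z^d. \label{eq:count}
\end{equation}

Suppose that $Q$ is solvable, and encode a colouring that is valid everywhere. With an independent $\vartheta$, uniformly distributed on $\{0,\ldots,N-1\}$, put
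$$\Xi=\{\iota_N(z)+(4^c+\vartheta)e_1:\ \text{the symbol $c$ occurs at the cell $z$}\}.$$
For given $t$ and $c'$, exactly one pair $(z',\vartheta)$ satisfies $t=\iota_N(z')+(4^{c'}+\vartheta)e_1$. Hence $\Prob(s,t\in\Xi)=C(s-t)$ for all $s,t$. Averaging the law of $\Xi$ over translations in growing cubes and taking a weak limit point gives a stationary random set with two-point function $C$.

\textit{Step 5: the converse.} Let $\Xi$ be a stationary random set with two-point function $C$. Almost surely, $C(s-t)>0$ for all $s,t\in\Xi$. Fix such a realization, and let $R\subset\Z/N\Z$ be the set of residues of its first coordinates. All differences in $R$ have the form $4^c-4^{c'}$. We claim that
\begin{equation}
R\subset w+\{4^1,\ldots,4^L\}\quad\text{or}\quad R\subset w-\{4^1,\ldots,4^L\}\qquad\text{for some }w. \label{eq:residues}
\end{equation}
We use the fact that a sum of at most three of the numbers $4^c$ is less than $N$ and determines its summands.

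The claim is trivial if $|R|\le1$. Otherwise fix $x\ne y$ in $R$, with $x-y=4^a-4^b$. For a third element $s\in R$, write $s-y=4^c-4^k$ and $s-x=4^{c'}-4^{k'}$. Then $(c,k',b)$ is a permutation of $(k,c',a)$. Since $a\ne b$ and $c\ne k$, this forces $c=a$ or $k=b$. So
$$s=y+4^a-4^k\ \text{ with }k\notin\{a,b\},\qquad\text{or}\qquad s=y-4^b+4^c\ \text{ with }c\notin\{a,b\}.$$
Two elements of different kinds would differ by $4^c+4^k-4^a-4^b$, which is not congruent to a difference of two of the powers. So only one kind occurs, and (\ref{eq:residues}) holds with $w=y+4^a$ or $w=y-4^b$.

By (\ref{eq:residues}), there are sets $S(z)$ of symbols such that, for one choice of the sign,
$$\Xi=we_1\pm\{\iota_N(z)+4^ce_1:\ z\in\Z^d,\ c\in S(z)\}.$$
For $c\ne c'$, the lag $\iota_N(z)+(4^c-4^{c'})e_1$ determines $(c,c',z)$. Since $C$ is even, it follows that
\begin{equation}
p(c,c',z-z')>0\qquad\text{whenever }c\in S(z),\ c'\in S(z'),\ c\ne c'. \label{eq:possible}
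\end{equation}
In particular, $S(z)$ contains at most one symbol of each name.

If $0\in\Xi$ and this point comes from the cell $z^0$, then $|\Xi\cap D_z|=|S(z^0\pm z)|\le38$. On the other hand, (\ref{eq:count}) gives
$$\E\big[\,|\Xi\cap D_z|\ \big|\ 0\in\Xi\,\big]=38\qquad\text{for every }z.$$
So there is a realization in which every $S(z)$ contains exactly one symbol of each name. By (\ref{eq:possible}), the two copies of a record in a cell have the same value. Applying (\ref{eq:possible}) to the first copy of one record and the second copy of another shows that the hypothesis of Step~3 holds. Therefore $Q$ is solvable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $C$ be even, eventually periodic and rational. By (\ref{eq:kappaC}), $\kappa_C$ is eventually periodic. The numbers $k_A(l)$, $k_B(l)$ and $\gamma$ are explicit integer polynomials in $r$ and $r^{\alpha-1}$, so a description of $\kappa_C$ of the required kind can be computed from one of $C$. By Theorem~\ref{th:sets}, an algorithm deciding whether $\kappa_C\in\K_\alpha(\Z^d)$ would decide whether $C$ is a two-point function. This contradicts Theorem~\ref{th:twopoint}. The remaining assertions follow from Lemmas~\ref{lem:interp} and~\ref{lem:asym}.
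\end{proof}

\end{document}
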